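# A characterization of the rank comparisons that admit an optimal treatment rule

Claude

*Autonomous unpublished manuscript*

Clinical trials with ordinal or heavy-tailed outcomes are commonly analyzed by ranks. In that setting it is natural to call a treatment rule optimal if no other rule would beat it in a large trial. Rank comparisons are not transitive, however, so such a rule need not exist. We determine exactly which comparisons guarantee one. For a linear rank test, an unbeatable rule exists in every population if and only if the score function is convex or a single step. More generally, every continuous, monotone rank comparison that always admits an unbeatable rule has the same unbeatable rules as one of these tests. No linearity or smoothness is assumed. If the comparison also treats the two ends of the outcome scale alike, it must be the Mann–Whitney win comparison or the comparison of medians. This gives an axiomatic basis for the win contrast used in contrast weighted learning. We also construct estimators of the unbeatable rule whose regret attains the minimax rate for mean outcomes, with no condition on the outcome distribution.

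**KEYWORDS**
contrast function, individualized treatment rule, nontransitivity, ordinal outcome, rank test, win ratio

## 1 | INTRODUCTION

An optimal treatment rule (OTR) is usually defined as a rule that maximizes the mean outcome in the population. Its estimation is well understood [1,2], and the minimax regret is known [3]. The definition is less convincing when the outcome is ordinal or has heavy tails. The mean then depends on an arbitrary coding of the categories or on a few extreme patients.

Robust alternatives fall into two groups. The first replaces the mean by another summary of the outcome distribution, such as a quantile [4] or a general risk functional [5]. Requiring the summary to commute with all increasing transformations of the outcome leaves essentially only quantiles [6]. The second group compares pairs of patients. Contrast weighted learning (CWL), proposed by Guo and Ni [7], compares a patient who follows a rule with an independent patient who does the opposite. Parnas et al [8] compare patients with the same covariates. Guo and Ni identify the choice of comparison as critical, and leave it to exploratory analysis or cross-validation.

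Neither pairwise approach ensures that the selected rule would survive a trial against a competing rule. It is not even clear that some rule would. The Wilcoxon and log-rank tests can order three treatments in a cycle [9,10], and cycles of win ratios have been found in trial data [11]. Lumley and Gillen [12] showed that transitive tests are essentially comparisons of a one-sample summary. For other rank comparisons, the existence of an OTR must be settled before its estimation.

This article settles the existence question for all rank comparisons that satisfy three basic conditions. Theorem 1 treats linear rank tests. It shows, for example, that every rule can be beaten under the normal scores test. Theorem 2, our main result, shows that the existence of optimal rules forces an arbitrary rank comparison to have the same optima as a linear rank test. Corollary 1 then singles out the win contrast. Theorem 3 shows that the optimal rule can be learned for every comparison that guarantees its existence.

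Some ingredients have precedents. For bilinear comparisons, including the win contrast, existence follows from the minimax theorem. This observation goes back to Kreweras and Fishburn [13] and underlies the von Neumann winner in contextual dueling bandits [14]. The analogous voting rule has been characterized by different axioms [15]. Sonnenschein [16] showed that convexity of preferences can replace transitivity as a sufficient condition for an optimum. The use of Jensen's inequality for convex rank scores appears in Klebanov and Volchenkova [17]. Our contribution lies chiefly in the converse statements, which to our knowledge are new. The proof of Theorem 2 borrows a game from Bell and Cover [18] and Hart [19], in which each player chooses a distribution subject to a constraint on its mean.

Section 2 defines rank criteria, unbeatable rules and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the appendices.

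## 2 | METHODOLOGY

### 2.1 | Contrast weighted learning

Let $X$ denote the covariates, $\mathcal A$ a finite set of treatments, and $Y^{(a)}\in\mathbb R$ the potential outcome under $a\in\mathcal A$. Larger outcomes are better. A rule $d$ assigns treatment $a$ with probability $d(a\mid x)$ and produces the outcome distribution

$$F_d(y)=E\sum_{a}d(a\mid X)\,I(Y^{(a)}\le y).$$

When $\mathcal A=\{-1,1\}$, we identify $d$ with $d(x)=d(1\mid x)-d(-1\mid x)\in[-1,1]$.

For independent $Y\sim F$ and $Y'\sim G$, let $W(F,G)=\Pr(Y>Y')-\Pr(Y<Y')$. This is positive exactly when the win ratio exceeds one. With the win indicator as contrast, the CWL value of a deterministic rule $d$ is $W(F_d,F_{-d})$. By bilinearity it equals $2W(F_d,F_0)$, where $0$ denotes assignment by a fair coin. Thus CWL finds the best reply to a coin toss. We seek a rule that withstands every opponent.

### 2.2 | Rank criteria and unbeatable rules

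Ties are broken at random, which for linear rank tests amounts to averaging scores. Formally, we order the points $z=(y,\xi)\in[-\infty,\infty]\times[0,1]$ lexicographically and set $F(z)=F(y-)+\xi\{F(y)-F(y-)\}$.

Given two arms $F$ and $G$, write $H_\lambda=\lambda F+(1-\lambda)G$ and $H=H_{1/2}$. For $t\in[0,1]$, choose $z_t$ with $H(z_t)=t$ and define the *comparison curve*

$$D_{F,G}(t)=G(z_t)-F(z_t).\tag{1}$$

It does not depend on the choice of $z_t$, and positive values favor $F$. The curve is the P–P plot of the two arms turned through 45 degrees. It is invariant under increasing transformations of the outcome and determines the distribution of the pooled ranks in a trial.

The possible curves form the set $\mathcal S$ of 2-Lipschitz functions on $[0,1]$ that vanish at both ends. This set is compact in the supremum norm, and its largest element is $\bar D(t)=2\min(t,1-t)$.

A *rank criterion* is a function $\Psi:\mathcal S\to\mathbb R$ that satisfies the following conditions:

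(i) $\Psi(-D)=-\Psi(D)$;

(ii) $\Psi$ is continuous in the supremum norm;

(iii) if $\Psi(D)\ge0$ and $\tilde D\ge D$, with strict inequality wherever $D<\bar D$, then $\Psi(\tilde D)>0$.

We write $\Psi(F,G)=\Psi(D_{F,G})$ and say that $F$ *beats* $G$ if $\Psi(F,G)>0$. Condition (i) says that the labels of the arms are irrelevant. Condition (ii) expresses robustness: a sufficiently small fraction of outliers cannot overturn a win. Condition (iii) says that an arm that is not losing wins once it is improved at every rank where improvement is possible. It is a weak form of May's positive responsiveness [20].

A *score* is a nondecreasing, nonconstant, integrable function $\phi$ on $(0,1)$, centered so that $\int_0^1\phi=0$. We call it a *step* if the measure $d\phi$ is a point mass. The score of an outcome $y$ relative to a population $G$ is

$$u_G(y)=\int_0^1\phi\{G(y,\xi)\}\,d\xi,$$

where $\phi(0)$ and $\phi(1)$ are defined as limits. The population version of the linear rank test [21] is the difference in mean score between the arms,

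$$T_\phi(F,G)=\int u_H\,d(F-G)=\int_0^1D_{F,G}\,d\phi .\tag{2}$$

Every $T_\phi$ is a rank criterion, and $\phi(t)=2t-1$ gives $W$. Nonlinear examples include the signed Kolmogorov–Smirnov criterion $\max D+\min D$ and the signed Cramér–von Mises criterion $\int D|D|$.

A *problem* consists of a distribution of covariates and potential outcomes, together with a nonempty convex class $\mathcal C$ of rules that is closed in $L^2(P_X)$. Examples are the class of all rules and the class of rules that meet a budget. A rule $d^*\in\mathcal C$ is *unbeatable* if

$$\Psi(F_d,F_{d^*})\le0\quad\text{for all }d\in\mathcal C .$$

Randomized rules must be allowed, because three treatments can form a cycle.

### 2.3 | Estimation

For estimation we take $\mathcal A=\{-1,1\}$ and observe i.i.d. triples $(X_i,A_i,Y_i)$, $i=1,\dots,n$, with $Y_i=Y_i^{(A_i)}$. Treatment is independent of the potential outcomes given $X$, and the propensity score $\pi(a,x)\ge1/B$ is known. Let $\mathcal D$ be a class of deterministic rules with VC dimension $V\ge1$, taken countable to avoid measurability questions. Let $\mathcal C$ be its convex hull. The regret of a rule is its worst margin of defeat,

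$$R(d)=\sup_{d'\in\mathcal C}T_\phi(F_{d'},F_d).$$

Replacing $\mathcal C$ by its closure does not change $R$.

We estimate $F_d$ by

$$\hat F_d(y,\xi)=1-\frac1n\sum_{i=1}^n\frac{d(A_i\mid X_i)}{\pi(A_i,X_i)}\{I(Y_i>y)+(1-\xi)I(Y_i=y)\}-(1-\xi)I(y=-\infty).$$

The last term adds a unit mass at $-\infty$. It ensures that the range of $\hat F_d$ contains $[0,1]$ while keeping $\hat F_d$ affine in $d$. Define $\hat D_{d,d'}$ from $(\hat F_d,\hat F_{d'})$ as in (1), and put $\hat T(d,d')=\int_0^1\hat D_{d,d'}\,d\phi$. The estimator is any $\hat d\in\mathcal C$ such that

$$\hat T(d,\hat d)\le0\quad\text{for all }d\in\mathcal C .\tag{3}$$

For convex $\phi$, this is a finite-dimensional concave–convex saddle point problem.

## 3 | THEORETICAL PROPERTIES

### 3.1 | Existence under linear rank tests

**Theorem 1** (Linear rank tests). *Every problem has an unbeatable rule under $T_\phi$ if and only if $\phi$ is convex or a step. For any other score there are $\gamma>0$ and a population with two treatments and two covariates in which every rule, randomized or not, is beaten by a margin of at least $\gamma$ by a deterministic linear rule.*

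The proof is given in Appendix B.

### 3.2 | Existence under arbitrary rank criteria

**Theorem 2** (Characterization). *For a rank criterion $\Psi$, the following statements are equivalent.*

*(a) An unbeatable rule exists whenever there are no covariates, the outcome has finitely many categories, and all randomized rules are allowed.*

*(b) Every problem has an unbeatable rule.*

*(c) There is a score $\phi$, convex or a step, such that for all $F$ and $G$,*

$$\Psi(F,G)>0\ \Longrightarrow\ T_\phi(H_\lambda,G)>0\ \text{ for some }\lambda\in(0,1],\tag{4}$$

$$T_\phi(F,G)>0\ \Longrightarrow\ \Psi(H_{1/2},G)>0 .\tag{5}$$

*When they hold, $\Psi$ and $T_\phi$ have exactly the same unbeatable rules in every problem.*

Reversing the outcome scale replaces $D(t)$ by $-D(1-t)$. We call $\Psi$ *symmetric* if this operation always reverses its sign. A symmetric criterion reaches the same clinical verdict whether a scale is recorded as a measure of health or of severity.

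**Corollary 1** (Uniqueness of the win contrast). *A symmetric rank criterion admits an unbeatable rule in every problem if and only if one of the following holds:*

- *$\operatorname{sgn}\Psi(F,G)=\operatorname{sgn}W(F,G)$ for all $F,G$;*
- *$\operatorname{sgn}\Psi(F,G)=\operatorname{sgn}D_{F,G}(1/2)$ for all $F,G$, which is the median test.*

*If, in addition, $F$ beats $G$ whenever $F\ne G$ and $F$ stochastically dominates $G$, only the win comparison remains.*

Appendix C contains both proofs. The main step shows that if some distribution is a mixture of distributions that beat it, then there is a finite problem in which every rule is beaten. A separation argument then produces the score.

### 3.3 | Form of the unbeatable rule

**Proposition 1** (Self-consistency). *Let $\phi$ be convex, let $d^*\in\mathcal C$, and write $F^*=F_{d^*}$. Then $d^*$ is unbeatable under $T_\phi$ if and only if it maximizes $\int u_{F^*}\,dF_d$ over $d\in\mathcal C$. In particular, with two treatments, a rule that is unbeatable among all rules satisfies $d^*(X)=\operatorname{sgn}\tau^*(X)$ almost surely on $\{\tau^*(X)\ne0\}$, where*

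$$\tau^*(x)=E\{u_{F^*}(Y^{(1)})-u_{F^*}(Y^{(-1)})\mid X=x\}.$$

See Appendix D for the proof. Under the win contrast, each patient receives the treatment with the higher expected percentile in the population that the rule itself produces. CWL takes the percentile in $F_0$ instead.

If $X$ has no atoms and the outcome has finitely many categories, every $F_d$ is also produced by a deterministic rule [22]. Randomization is then unnecessary in the class of all rules.

### 3.4 | Convergence rate

To obtain fast rates we also use a penalized estimator, following the pessimism principle for offline games [23]. Let $\eta_n=(V\log^3n/n)^{1/2}$ and $\hat\rho(d,d')=n^{-1}\sum_i\{1-d(X_i)d'(X_i)\}$. Define

$$\tilde d\in\arg\min_{d'\in\mathcal C}\ \max_{d\in\mathcal C}\big\{\hat T(d,d')+C_0\eta_n\,\hat\rho(d,d')^{1/2}\big\}.\tag{6}$$

**Theorem 3** (Convergence rate). *In the setting of Section 2.3, let $n\ge\max(V,3)$ and let $\phi$ be convex or a step.*

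*(a) A solution of (3) exists. For a constant $C$ depending only on $B$,*

$$E\,R(\hat d)\le C\int_0^1\min\Big\{1-t,\ \sqrt{\tfrac Vn(1-t)\log\tfrac e{1-t}}\Big\}\,d\phi(t).$$

*The bound tends to zero as $V/n\to0$. It is $O(\sqrt{V/n})$ for every bounded score and for the log-rank score.*

*(b) Suppose that $\phi$ is convex with $\phi'(t)\le M_1/(1-t)$, that some $d^*\in\mathcal D$ is unbeatable among all rules, and that $\Pr\{|\tau^*(X)|\le t\}\le Mt^\alpha$ for all $t>0$, where $\alpha>0$. For a suitable $C_0$ depending only on $(B,M_1)$,*

$$E\,R(\tilde d)\le C\,(V\log^3n/n)^{(1+\alpha)/(2+\alpha)},$$

*where $C$ depends only on $(B,M_1,M,\alpha)$.*

*(c) Let $\pi\equiv1/2$. Every estimator has worst-case expected regret at least $c\sqrt{V/n}$. If $V\ge2$ and $M$ exceeds a constant depending on $(\phi,\alpha)$, the worst case under the assumptions of (b) is at least $c(V/n)^{(1+\alpha)/(2+\alpha)}$. Here $c>0$ depends only on $\phi$ and $\alpha$.*

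The proof is in Appendix E. The exponents are those for maximizing a bounded mean outcome [3], although the criterion need not be transitive and the outcome need not have any moments.

Part (a) extends to uniform consistency under every criterion $\Psi$ covered by Theorem 2. Indeed, $\sup_\lambda T_\phi(H_\lambda,G)$ is a lower semicontinuous function of $D_{F,G}$. By (4), it is bounded away from zero on each compact set $\{\Psi\ge\gamma\}$ with $\gamma>0$. Small regret under $T_\phi$ therefore implies small regret under $\Psi$.

## 4 | EXAMPLES

### 4.1 | Common rank tests

Table 1 applies Theorem 1 and Corollary 1. For time to recovery, the outcome is minus the recovery time, which makes the log-rank score concave.

**TABLE 1** Existence of an unbeatable rule with uncensored outcomes

| Comparison | Score or criterion | Always exists |
|---|---|---|
| Wilcoxon, win ratio | $2t-1$ | Yes |
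| Quantile test | $I(t>q)-(1-q)$ | Yes |
| Log-rank, time to death | $-\log(1-t)-1$ | Yes |
| Log-rank, time to recovery | $1+\log t$ | No |
| Normal scores | $\Phi^{-1}(t)$ | No |
| Winsorized Wilcoxon | $2t-1$ clipped to $[-c,c]$, $0<c<1$ | No |
| Signed Kolmogorov–Smirnov | $\max D+\min D$ | No |
| Signed Cramér–von Mises | $\int D\lvert D\rvert$ | No |

### 4.2 | Comparison with existing targets

Consider a five-category outcome and two equally large strata. In the first stratum, treatment $1$ gives outcome 4 and treatment $-1$ gives outcome 2. In the second, treatment $-1$ gives outcome 3, while treatment $1$ gives outcome 5 with probability 0.4 and outcome 1 otherwise.

In the second stratum, the expected win score $u_{F_0}$ is $-0.15$ under treatment $1$ and $0.05$ under treatment $-1$. The CWL target therefore assigns treatment $1$ in the first stratum only. The mean-optimal rule and the within-stratum win rule agree with it.

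In a trial against this rule, giving treatment $1$ to everyone wins 45% of pairs and loses 30%, a win ratio of 1.5. Relative to its own outcome distribution, the latter rule has expected scores $0.1$ against $-0.4$ in the first stratum and $-0.1$ against $-0.4$ in the second. It is unbeatable by Proposition 1.

## 5 | DISCUSSION

Rank tests are usually chosen for their power. When the aim is to select a treatment rule, the choice also determines whether an optimum exists. Among symmetric criteria that recognize every stochastic improvement, the win contrast is the only one that guarantees it. The issue arises only when conditional outcome distributions cross. If one treatment is stochastically best at each covariate value, assigning it is unbeatable under every rank criterion.

An unbeatable rule answers a population-level question. As Section 4.2 shows, it can differ from the rule preferred by comparisons within strata, and the appropriate target depends on the decision being made.

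Several questions remain. The counterexample behind Theorem 2 uses many treatments, and we have shown that two suffice only for linear rank tests. The bounds under the margin condition differ by logarithmic factors. We have not treated censoring or estimated propensity scores, nor studied the numerical performance of (3) and (6).

## APPENDIX A. BASIC PROPERTIES OF COMPARISON CURVES

Throughout the appendices, $T=T_\phi$ and $\iota(t)=t$ is the uniform distribution function. We write

$$L(g)=\int_0^1g\,d\phi,\qquad \Gamma(G,F)=\int u_G\,dF .$$

Integrability of $\phi$ is equivalent to $L(\bar D)<\infty$. Let $\xi$ be uniform and independent of $Y$. If $Y\sim G$, then $G(Y,\xi)$ is uniform, so $\Gamma(G,G)=0$.

Suppose that $F\le cG$ as measures for some constant $c$. For $Y\sim F$, the distribution function $\kappa$ of $G(Y,\xi)$ is Lipschitz, and $F(z)=\kappa\{G(z)\}$. Integration by parts gives

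$$D_{F,G}=D_{\kappa,\iota},\qquad\Gamma(G,F)=\int\phi\,d\kappa=L(\iota-\kappa).\tag{A1}$$

Applied with $H$ as the reference distribution, this gives (2) in the form

$$T(F,G)=2\Gamma(H,F)=-2\Gamma(H,G).\tag{A2}$$

For $0<\lambda<1$, let $v(\lambda)=\Gamma(H_\lambda,F)-\Gamma(H_\lambda,G)$. Since $\Gamma$ is linear in its second argument,

$$\Gamma(H_\lambda,H_\mu)=(\mu-\lambda)v(\lambda),\qquad T(H_\mu,H_\lambda)=(\mu-\lambda)\,v\Big(\frac{\lambda+\mu}2\Big),\tag{A3}$$

whenever the argument of $v$ lies in $(0,1)$.

**Lemma 1.** *Let $(F,G)$ and $(\tilde F,\tilde G)$ be two pairs, and let $z_t$ be as in (1) for $(F,G)$. Then*

$$|D_{\tilde F,\tilde G}(t)-D_{F,G}(t)|\le2\max\{|\tilde F(z_t)-F(z_t)|,\ |\tilde G(z_t)-G(z_t)|\}.$$

*Proof.* Let $e_1$ and $e_2$ be the two signed differences on the right, and let $\tilde z_t$ be the point for $(\tilde F,\tilde G)$. Between $z_t$ and $\tilde z_t$, the sum $\tilde F+\tilde G$ changes by $|e_1+e_2|$. Both functions are monotone, so $\tilde G-\tilde F$ changes by no more. The left side is thus at most $|e_1+e_2|+|e_1-e_2|=2\max(|e_1|,|e_2|)$. ∎

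Consequently, $\Psi(F,G)$ is jointly continuous in the Kolmogorov distance for every rank criterion. By (A3), $v$ is continuous on $(0,1)$.

## APPENDIX B. PROOF OF THEOREM 1

### B.1 | Sufficiency

The set $\mathcal F=\{F_d:d\in\mathcal C\}$ is convex. It is also compact in the Kolmogorov distance. Indeed, every sequence in $\mathcal C$ has a subsequence $d_m$ that converges weakly in $L^2(P_X)$ to some $d\in\mathcal C$. Then $F_{d_m}(y)\to F_d(y)$ and $F_{d_m}(y-)\to F_d(y-)$ for every $y$, which implies uniform convergence.

Suppose that $\phi$ is convex. By (A2),

$$T(F,G)=-2E\,\phi\Big\{\frac{F(Y,\xi)+G(Y,\xi)}2\Big\},\qquad Y\sim G,$$

which is concave in $F$. Fan's inequality [24] states that if $\mathcal F$ is compact and convex, and $T$ is continuous, concave in its first argument and zero on the diagonal, then $\sup_FT(F,G)\le0$ for some $G\in\mathcal F$. This is the required conclusion.

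Suppose that $\phi$ is a step at $q$. By (1) and monotonicity,

$$T(F,G)>0\iff F(z)<q<G(z)\ \text{ for some }z.\tag{B1}$$

If $F_1$ beats $F_2$ with witness $z_1$, and $F_2$ beats $F_3$ with witness $z_2$, then $F_2(z_2)<q<F_2(z_1)$, so $z_2<z_1$. Hence there are no cycles. We conclude as in Bergstrom [25]. If every element of $\mathcal F$ were beaten, finitely many of the open sets $\{G:T(F_j,G)>0\}$ would cover $\mathcal F$. Each $F_j$ would be beaten by another, giving a cycle.

### B.2 | Necessity

Suppose that $\phi$ is neither convex nor a step. The support of $d\phi$ then contains at least two points of $(0,1)$. For $g,k\in\mathcal E=C_c^\infty(0,1)$, define

$$Q(g)=\int gg'\,d\phi,\qquad\omega(g,k)=\int(kg'-gk')\,d\phi .$$

**Step 1: some $g_1\in\mathcal E$ has $L(g_1)=0$ and $Q(g_1)>0$.** It suffices to find $f,k\in\mathcal E$ with disjoint supports such that $L(k)=1$ and $Q(f)+L(f)^2Q(k)>0$. We then take $g_1=f-L(f)k$.

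Suppose first that $d\phi$ has an atom at $t_0$. Choose $k$ vanishing near $t_0$ with $L(k)=1$. Let $f_N(t)=b\{N(t-t_0)\}$, where $b\in C_c^\infty(\mathbb R)$ and $b(0)=b'(0)=1$. Then $L(f_N)$ stays bounded as $N\to\infty$. By dominated convergence, $Q(f_N)/N$ tends to the mass of the atom. So $f=f_N$ works for large $N$.

Suppose next that $d\phi$ has no atoms. Convexity is a local property. Hence there are an open interval $I$ on which $\phi$ is not convex and a function $k$ vanishing on $I$ with $L(k)=1$. Some $g\in\mathcal E$ supported in $I$ has $Q(g)>0$. Otherwise, the identity

$$\frac{d^2}{dx^2}\int\phi(t)\,b(t-x)^2\,dt=-2Q\{b(\cdot-x)\}$$

would make the mollifications of $\phi$, and hence $\phi$ itself, convex on $I$.

Since $Q(g)=\frac12\int(g^2)'d\phi$, we have $Q(g\cos Nt)+Q(g\sin Nt)=Q(g)$ for every real $N$. Wiener's theorem [26] states that the squared modulus of the Fourier transform of a finite atomless measure has mean value zero. Applied to $g\,d\phi$, it yields a sequence of $N$ along which both $L(g\cos Nt)$ and $L(g\sin Nt)$ tend to zero. Far enough along this sequence, we can take for $f$ whichever of the two functions has $Q(f)\ge Q(g)/2$.

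**Step 2: we may also assume that $\omega(g_1,g_2)\ne0$ for some $g_2\in\mathcal E$ with $L(g_2)=0$.** Choose $b,k\in\mathcal E$ with disjoint supports and $L(b)=L(k)=1$. Put $f=b-k$ and $g_2(t)=\{t-L(\iota b)\}b(t)$. Then $L(f)=L(g_2)=0$ and $\omega(g_2,f)=\int b^2d\phi>0$. If $\omega(g_1,g_2)=0$, add a small multiple of $f$ to $g_1$.

**Step 3: the population.** For $s\in\mathbb R^2$, let $g_s=s_1g_1+s_2g_2$. Let $X$ be uniform on the unit circle, and put $c_0=E|X_1|$. For small $\epsilon>0$, define

$$\Pr(Y^{(a)}\le t\mid X)=t-a\epsilon\,g_X(t)/c_0,\qquad t\in[0,1],\quad a=\pm1 .$$

A rule $d$ produces $F_s=\iota-\epsilon g_s$, where $s=E\{d(X)X\}/c_0$ lies in the closed unit disc. Every point of the disc is attained by a rule $\operatorname{sgn}(\beta^\top x-c)$ with $|\beta|=1$ and $0\le c\le1$.

The pooled distribution of $F_s$ and $F_r$ has inverse $t+\epsilon(g_s+g_r)(t)/2+O(\epsilon^2)$. Therefore

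$$D_{F_s,F_r}=\epsilon(g_s-g_r)+\tfrac12\epsilon^2(g_s+g_r)(g_s-g_r)'+O(\epsilon^3).$$

The remainder is uniform and vanishes outside a fixed compact subset of $(0,1)$. Since $L(g_s)=0$, we obtain, uniformly on the disc,

$$T(F_s,F_r)=\tfrac12\epsilon^2J(s,r)+O(\epsilon^3),$$

where

$$J(s,r)=Q(g_s)-Q(g_r)+\omega(g_1,g_2)(s_1r_2-s_2r_1).$$

**Step 4: every rule is beaten.** Suppose that $J(s,r)\le0$ for some $r$ and all $s$. Averaging over $s$ and $-s$ shows that $r$ maximizes $Q(g_s)$ on the disc. The maximum is positive, so $|r|=1$. Now move $s$ along the circle through $r$. At $s=r$, the term $Q(g_s)$ has derivative zero, while the last term of $J$ has a nonzero derivative. Hence $J(s,r)>0$ on one side of $r$, a contradiction.

By compactness, $\min_r\max_sJ(s,r)>0$. Taking $\epsilon$ small completes the proof. ∎

## APPENDIX C. PROOFS OF THEOREM 2 AND COROLLARY 1

Under (c), implications (4) and (5) and the convexity of $\mathcal C$ show that $\Psi$ and $T$ have the same unbeatable rules. Theorem 1 then gives (b), and (b) trivially implies (a). We assume (a) and prove (c).

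**Step 1: monotonicity.** We claim that

$$\Psi(D)>0\ \text{ and }\ \tilde D\ge D\quad\Longrightarrow\quad\Psi(\tilde D)>0.\tag{C1}$$

Otherwise $\Psi(-\tilde D)\ge0$. For $0<\eta<1$, the curve $-(1-\eta)D+\eta\bar D$ is at least $-\tilde D$, with strict inequality wherever $-\tilde D<\bar D$. By (iii), $\Psi$ is positive on this curve. Letting $\eta\to0$ gives $\Psi(-D)\ge0$, a contradiction.

**Step 2: the uniform distribution is not a mixture of distributions that beat it.** Let $\mathcal L$ be the space of Lipschitz functions on $[0,1]$ that vanish at both ends, with norm $\|g'\|_\infty$. Define

$$\mathcal W=\{g\in\mathcal L:\ \operatorname{ess\,sup}g'<1,\ \ \Psi(\iota-g,\iota)>0\}.$$

This set is open. By (iii) with $D=0$, it contains every sufficiently small $g$ that is positive on $(0,1)$. We claim that $0\notin\operatorname{conv}\mathcal W$.

Suppose instead that $\sum_i\lambda_ig_i=0$ is a finite convex combination of elements of $\mathcal W$, and put $\kappa_i=\iota-g_i$. The set

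$$\mathcal K=\{D\in\mathcal S:\ D\ge D_{\kappa_i,\iota}\text{ for some }i\}$$

is compact, and $\Psi>0$ on it by (C1). Hence there is $\delta>0$ such that $\Psi(D)>0$ whenever $D\in\mathcal S$ is within distance $\delta$ of $\mathcal K$.

Fix an integer $m>4/\delta$. Let $\mathcal F$ be the set of distributions on $\{0,1,\dots,m^2\}$ with mean at most $m$. This is a polytope. Taking its vertices as treatments gives a problem of the type in (a), whose attainable distributions are exactly $\mathcal F$. We show that every $G\in\mathcal F$ is beaten.

The distribution functions $y\mapsto\kappa_i\{G(y)\}$ average to $G$. One of them, say $F=\kappa\circ G$, therefore has mean at most $m$. Let $Y\sim F$, and let $F^+$ be the distribution of $Y+1$. For $z=(y,\xi)$ with integer $y$,

$$F^+(z)\le F(y-1)=\kappa\{G(y-1)\}\le\kappa\{G(z)\}.$$

Fix $t\in(0,1)$. Choose such a $z$ with $F^+(z)+G(z)=2t$, and let $x$ solve $\kappa(x)+x=2t$. The last display implies $G(z)\ge x$. Hence

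$$D_{F^+,G}(t)=2\{G(z)-t\}\ge2(x-t)=D_{\kappa,\iota}(t),$$

so $D_{F^+,G}\in\mathcal K$.

It remains to make $F^+$ feasible. Let $\tilde F$ be the distribution of a variable that equals $0$ with probability $1/(m+1)$ and is otherwise distributed as $\min(Y+1,m^2)$. Its mean is at most $m$, so $\tilde F\in\mathcal F$. By Markov's inequality,

$$\|\tilde F-F^+\|_\infty\le\Pr(Y=m^2)+\frac1{m+1}\le\frac2m .$$

By Lemma 1, $D_{\tilde F,G}$ is within $4/m<\delta$ of $\mathcal K$. Thus $\tilde F$ beats $G$. This contradicts (a) and proves the claim.

**Step 3: construction of the score.** The set $\operatorname{conv}\mathcal W$ is nonempty, open and convex, and it does not contain $0$. By the Hahn–Banach theorem, there is a linear functional $\ell$ on $\mathcal L$ that is positive on $\mathcal W$.

Let $k_0(t)=t(1-t)$. If $k\in\mathcal L$ is nonnegative and $\eta>0$, then a small positive multiple of $k+\eta k_0$ lies in $\mathcal W$. Letting $\eta\to0$ gives $\ell(k)\ge0$. By the Riesz representation theorem, there is a Radon measure $\nu$ on $(0,1)$ such that $\ell(g)=\int g\,d\nu$ for all $g\in\mathcal L$ with compact support in $(0,1)$. Approximating $k_0$ from below gives $\int k_0\,d\nu\le\ell(k_0)<\infty$.

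For $g\in\mathcal W$, put $g_N=\operatorname{sgn}(g)(|g|-1/N)_+$. This function has compact support, and its derivative equals $g'$ or $0$ almost everywhere. By (ii), $g_N\in\mathcal W$ for large $N$, so $\int g_N\,d\nu>0$. In particular $\nu\ne0$, and therefore $\nu=d\phi$ for a score $\phi$. Dominated convergence gives

$$L(g)\ge0\quad\text{for all }g\in\mathcal W.\tag{C2}$$

**Step 4: the score constrains the criterion.** We claim that whenever $F\le cG$ for some $c$,

$$\Psi(F,G)>0\ \Rightarrow\ \Gamma(G,F)>0,\qquad\Psi(F,G)\ge0\ \Rightarrow\ \Gamma(G,F)\ge0.\tag{C3}$$

By (A1), we may take $G=\iota$ and $F=\kappa=\iota-g$, where $g\in\mathcal L$ and $g'\le1$. Then $\Gamma(G,F)=L(g)$.

If $\Psi(\kappa,\iota)>0$, then $(1-\eta)g-\eta k_0/2\in\mathcal W$ for small $\eta>0$. By (C2), $(1-\eta)L(g)\ge\eta L(k_0)/2>0$.

If $\Psi(\kappa,\iota)\ge0$, consider the Lipschitz distribution function $\kappa_\eta(x)=\kappa(x)(1-\eta+\eta x)\le\kappa(x)$. Recall that $D_{\kappa,\iota}(t)=2(x-t)$, where $\kappa(x)+x=2t$. It follows that $D_{\kappa_\eta,\iota}\ge D_{\kappa,\iota}$. If $D_{\kappa,\iota}(t)<\bar D(t)$, then $\kappa(x)>0$ and $x<1$, so $\kappa_\eta(x)<\kappa(x)$ and the inequality is strict at $t$. By (iii), $\Psi(\kappa_\eta,\iota)>0$. Hence $L(\iota-\kappa_\eta)>0$, and letting $\eta\to0$ gives $L(g)\ge0$.

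**Step 5: proof of (c).** Suppose that $\Psi(F,G)>0$. For small $\eta>0$, continuity gives $\Psi(H_{1-\eta},H_\eta)>0$. This pair has a bounded density ratio, so (C3) and (A3) give $v(\eta)>0$. Therefore $T(H_{2\eta},G)=2\eta v(\eta)>0$, which is (4).

Suppose that $T(F,G)>0$. By (A2), $\Gamma(H,G)<0$. Since $G\le2H$, (C3) gives $\Psi(G,H)<0$, which is (5).

Finally, suppose that $\phi$ is neither convex nor a step. Take $g_1$ from Step 1 of Appendix B.2, and let $F=\iota-\epsilon g_1$ and $G=\iota+\epsilon g_1$. By (A1),

$$\Gamma(G,F)=2\epsilon\int g_1\circ G^{-1}\,d\phi=-2\epsilon^2Q(g_1)+O(\epsilon^3).$$

Replacing $g_1$ by $-g_1$ gives the same expansion for $\Gamma(F,G)$. For small $\epsilon$ both are negative. By (C3), both $\Psi(F,G)$ and $\Psi(G,F)$ are then negative, contradicting (i). ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 1. For necessity, take the score constructed above. We first show that

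$$L(D)>0\quad\Longrightarrow\quad\Psi(\theta D)>0\ \text{ for all small }\theta>0.\tag{C4}$$

Write $D=D_{F,G}$ and $\lambda=(1+\theta)/2$. Since $v(1/2)=L(D)>0$ and $v$ is continuous, $\Gamma(H_\lambda,H_{1-\lambda})=-\theta v(\lambda)<0$ for small $\theta$. By (C3), $\Psi(H_\lambda,H_{1-\lambda})>0$. The curve of this pair is $\theta D$, which proves (C4).

By symmetry of $\Psi$, (C4) also holds with $d\phi$ replaced by its reflection about $1/2$. If the two measures were not proportional, some $D\in\mathcal S$ would have a positive integral under one and a negative integral under the other. Then $\Psi(\theta D)$ and $\Psi(-\theta D)$ would both be positive, which is impossible. The two measures give the same integral to $k_0$, so they are equal.

Thus $\phi(t)=-\phi(1-t)$ almost everywhere. A convex score with this property is linear, and a step with this property is located at $1/2$.

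In either case, $T(H_\lambda,G)>0$ implies $T(F,G)>0$. This follows from bilinearity in the first case and from (B1) in the second. So (4) shows that $\Psi(D)>0$ implies $L(D)>0$, and by (i) the same holds with both signs reversed. If $\Psi(D)=0$, then (iii) gives $\Psi\{\pm(1-\eta)D+\eta\bar D\}>0$. Letting $\eta\to0$ yields $\pm L(D)\ge0$. Hence $\Psi$ and $L$ always have the same sign.

The last assertion holds because the median test declares a tie for any $D\ge0$ with $D(1/2)=0$. ∎

## APPENDIX D. PROOF OF PROPOSITION 1

A convex score is bounded below, so $\Gamma$ takes values in $(-\infty,\infty]$ and is convex in its first argument. By (A2),

$$T(F,G)=2\Gamma(H,F)\le\Gamma(F,F)+\Gamma(G,F)=\Gamma(G,F).\tag{D1}$$

Take $G=F^*$. Since $\Gamma(F^*,F^*)=0$, the maximization property says that $\Gamma(F^*,F_d)\le0$ for all $d\in\mathcal C$. By (D1), it implies that $d^*$ is unbeatable.

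Conversely, let $d^*$ be unbeatable and take $F=F_d$. By (A3), $v(\lambda)\le0$ for $\lambda\le1/2$, so $\Gamma(H_\lambda,F)=(1-\lambda)v(\lambda)\le0$. Letting $\lambda\to0$ and applying Fatou's lemma gives $\Gamma(F^*,F)\le0$.

When all rules are allowed, this inequality for the two constant rules shows that $u_{F^*}(Y^{(\pm1)})$ are integrable. Then

$$\Gamma(F^*,F_d)=\tfrac12E[\{d(X)-d^*(X)\}\tau^*(X)],\tag{D2}$$

which gives the last assertion. ∎

## APPENDIX E. PROOF OF THEOREM 3

Let $P$ and $P_n$ denote the population and empirical measures. The constant $C$ may change from line to line. For a pair $(d,d')$, write $D=D_{F_d,F_{d'}}$, $\hat D=\hat D_{d,d'}$, $T(d,d')=T(F_d,F_{d'})$ and $\hat H=(\hat F_d+\hat F_{d'})/2$. The curve $\hat D$ is defined and 2-Lipschitz on the whole range of $\hat H$, and $\hat D(1)=0$. The proof of Lemma 1 applies unchanged to the functions $\hat F_d$.

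We use the following maximal inequality [28, Corollary 5.1]. Suppose that a class $\mathcal G$ is bounded by a constant and has $L^2$ covering numbers at most $(C/\eta)^{CV}$ at radius $\eta\le1$, under every probability measure. With $\Lambda(r)=1+\log_+(1/r)$,

$$E\sup_{g\in\mathcal G,\ P|g|\le r}|(P_n-P)g|\le C\Big\{\sqrt{r\Lambda(r)V/n}+\Lambda(r)V/n\Big\}.\tag{E1}$$

Let $\mathcal G$ consist of the functions

$$g_{f,U}=\frac{I\{A=f(X)\}\,I(Y\in U)}{\pi(A,X)},$$

where $f\in\mathcal D$ and $U$ is an open or closed upper half-line. The covering condition holds for $\mathcal G$, for the differences $g_{f,U}-g_{f',U}$, and for the functions $1-ff'$, by the standard bounds for VC classes [27, Section 2.6].

### E.1 | Part (a)

The function $\hat T$ depends continuously on its arguments through the vectors $(d(X_i))_{i\le n}$, which range over a polytope. For a step, the argument of Appendix B.1 gives a solution of (3).

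For convex $\phi$, let $\phi_0=\phi-\phi(0)$, extended by zero to negative arguments. This function is convex. Integration by parts gives

$$\hat T(d,d')=2\int_0^1\phi_0-2\int\phi_0(\hat H)\,d\hat F_{d'},$$

which is concave in $d$. Fan's inequality again gives a solution. In both cases, $R(\hat d)\le\sup_{d,d'}|\hat T-T|$.

Let $Z_0(r)$ be the supremum in (E1), and let $Z(r)$ be the same supremum over $\operatorname{conv}\mathcal G$. In a mixture with mean at most $r$, the components with mean in $(2^{j-1}r,2^jr]$ have total weight at most $2^{1-j}$. Therefore

$$Z(r)\le Z_0(r)+\sum_{j\ge1}2^{1-j}Z_0(2^jr),$$

and $EZ(r)$ also satisfies (E1).

Fix $t\in(0,1)$ and put $s=1-t$. There is $g\in\operatorname{conv}\mathcal G$ with $1-\hat F_d(z_t)=P_ng$ and $Pg=1-F_d(z_t)\le2s$. The same holds for $d'$. Lemma 1 and the Lipschitz bound give

$$\sup_{d,d'}|\hat D(t)-D(t)|\le\min\{4s,\,2Z(2s)\}.$$

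Since $\min(a,b)\le\sqrt{ab}$, the expectation of the right side is at most $C\min\{s,\sqrt{s\Lambda(s)V/n}\}$. Integrating against $d\phi$ proves the bound. It tends to zero by dominated convergence, because $\phi$ is integrable and bounded below, so that $\int(1-t)\,d\phi<\infty$.

### E.2 | Part (b)

Let $\epsilon^2=V\log n/n$ and $\rho(d,d')=E\{1-d(X)d'(X)\}$. Combine (E1) with Talagrand's inequality [29] and a union bound over dyadic $r\ge1/n$. With probability at least $1-1/n$, every $g$ in the three classes above satisfies

$$|(P_n-P)g|\le C\big(\epsilon\sqrt{P|g|}+\epsilon^2\big).$$

We work on this event. We have $P|g_{f,U}-g_{f',U}|\le\rho(f,f')$, and $\rho$ is affine in each argument. Jensen's inequality therefore gives, for all $d,d'\in\mathcal C$ and all $t\in(0,1)$ with $s=1-t\ge\epsilon^2$,

$$|\hat H(z_t)-t|\le C_1\epsilon\sqrt s,$$

$$|\hat D\{\hat H(z_t)\}-D(t)|+|\hat\rho-\rho|\le C(\epsilon\sqrt\rho+\epsilon^2),$$

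where $C_1\ge1$. In particular, $\sqrt{\hat\rho}+\epsilon$ and $\sqrt\rho+\epsilon$ agree up to a constant factor.

Let $a(w)=|\hat D'(1-w)|$, set to zero outside the domain of $\hat D$. Then $a\le2$. Also $\int a\le B\hat\rho$, because $|d-d'|\le1-dd'$. Splitting the integral at $w=\hat\rho$ gives $\int a(w)w^{-1/2}dw\le C\sqrt{\hat\rho}$.

Put $s_0=\min(1,4C_1^2\epsilon^2)$. For $s_0<s<1$, the condition $|w-s|\le C_1\epsilon\sqrt s$ implies $s/2\le w\le3s/2$. By Fubini's theorem,

$$\int_{s_0}^1\big|\hat D(t)-\hat D\{\hat H(z_t)\}\big|\frac{ds}s\le\int_{s_0}^1\int_{|w-s|\le C_1\epsilon\sqrt s}a(w)\,dw\,\frac{ds}s\le C\epsilon\int\frac{a(w)}{\sqrt w}\,dw\le C\epsilon\sqrt{\hat\rho}.$$

For $s\le s_0$ we use $|\hat D-D|\le4s$. Since $d\phi\le M_1\,ds/s$ and $\int_{s_0}^1ds/s\le\log n$, these bounds give

$$|\hat T(d,d')-T(d,d')|\le C_0\big\{\eta_n\hat\rho(d,d')^{1/2}+\eta_n^2\big\}\tag{E2}$$

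for a constant $C_0$ depending only on $(B,M_1)$. This is the constant used in (6).

Apply (E2), compare $\tilde d$ with $d^*$ in (6), and apply (E2) again. The result is

$$R(\tilde d)\le\sup_{d\in\mathcal C}\big\{T(d,d^*)+C\eta_n\rho(d,d^*)^{1/2}\big\}+C\eta_n^2 .$$

Write $\rho=\rho(d,d^*)$. By (D1), (D2) and the margin condition, for every $x>0$,

$$T(d,d^*)\le-\tfrac12E\big[|\tau^*(X)|\{1-d(X)d^*(X)\}\big]\le-\tfrac x2(\rho-2Mx^\alpha).$$

Taking $x=(\rho/4M)^{1/\alpha}$ gives $T(d,d^*)\le-c\rho^{1+1/\alpha}$. If $\eta_n\le1$, maximizing over $\rho$ yields $R(\tilde d)\le C\eta_n^{2(1+\alpha)/(2+\alpha)}$. The bound $R\le L(\bar D)\le2M_1$ covers the case $\eta_n>1$ and the exceptional event.

### E.3 | Part (c)

Binary outcomes suffice. Let $\gamma_\phi=\int\min(t,1-t)\,d\phi>0$. For Bernoulli distributions with means $p_F>p_G$, the curve $D_{F,G}$ is a tent of height $p_F-p_G$. Hence

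$$T(F,G)=(p_F-p_G)\{u_H(1)-u_H(0)\}\ge\gamma_\phi(p_F-p_G).\tag{E3}$$

In particular, $u_H(1)-u_H(0)\ge\gamma_\phi$ for every nondegenerate Bernoulli distribution $H$.

Take points $x_1,\dots,x_V$ shattered by $\mathcal D$, and put mass $m/K$ on each of the first $K$. For $\sigma\in\{-1,1\}^K$ and $\delta\le1/4$, let

$$\Pr(Y^{(a)}=1\mid X=x_j)=\tfrac12+a\sigma_j\delta .$$

If $K=V-1$, put the remaining mass on $x_V$, with success probability $1/2+a/4$. The rule in $\mathcal D$ that chooses the better treatment at each point is unbeatable among all rules.

Changing one sign in $\sigma$ changes the distribution of the sample by at most $Cnm\delta^2/K$ in Kullback–Leibler divergence. When this quantity is bounded, Assouad's lemma [30, Theorem 2.12] shows that any estimator chooses the wrong treatment at an expected constant fraction of the $K$ points, for some $\sigma$. By (E3), its expected regret is then at least $c\gamma_\phi m\delta$.

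For the first bound, take $K=V$, $m=1$ and $\delta=\frac14\sqrt{V/n}$.

For the second, take $K=V-1$, $m=\delta^\alpha$ and $\delta=\frac14(V/n)^{1/(2+\alpha)}$. Then $|\tau^*|\ge2\delta\gamma_\phi$ at the first $K$ points and $|\tau^*|\ge\gamma_\phi/2$ at $x_V$. The margin condition therefore holds whenever $M\ge(2/\gamma_\phi)^\alpha$, and $m\delta$ is of order $(V/n)^{(1+\alpha)/(2+\alpha)}$. ∎
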